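# Random signs suffice to detect and measure confounding in multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing and Schölkopf showed that a single high-dimensional regression vector reveals the strength of hidden confounding if the causal coefficients are i.i.d. Gaussian. We prove that independent random signs are enough, provided the predictors have sufficient partial correlations. The magnitudes of the coefficients can be arbitrary, including sparse or chosen adversarially given the covariance matrix. Our estimator has sub-Gaussian error. At each covariance matrix it is minimax optimal up to powers of one explicit parameter, which is bounded in the asymptotic regime of Janzing and Schölkopf. We find the threshold for detecting confounding at every covariance matrix, up to constants that depend only on the error probability. For regular Gaussian designs with unknown covariance, any sample size that exceeds the dimension $d$ by a fixed factor gives the optimal rate $d^{-1/2}$.

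## 1 Introduction

When a target $Y$ is regressed on predictors $\mathbf X=(X_1,\dots,X_d)$, the coefficients mix the influence of $\mathbf X$ on $Y$ with the effect of hidden common causes. Passive observations cannot separate the two without further assumptions. Janzing and Schölkopf (2018b), henceforth JS, assume that the causal coefficients and the loadings of the confounder are isotropic Gaussian vectors. Their main result (Theorem 3) says that the log-likelihood of one regression vector is close to a deterministic curve, which encodes the confounding strength $\beta$. The statement holds for one parameter value at a time, with failure probability of order $1/(d\varepsilon^2)$ at accuracy $\varepsilon$.

The closest later work is by Rendsburg et al. (2022). Under the same prior, they prove that the estimator of JS is consistent in the population, show that it is generally biased when the sample size is proportional to $d$, and correct the bias. The methods of Janzing and Schölkopf (2018a) and Liu and Chan (2018) also rest on rotation invariance.

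Rotation invariance is a strong assumption on causal coefficients. It excludes sparsity, as JS point out. It is also lost when one predictor is measured in a different unit, and Janzing (2019) discusses the resulting dilemma of whether to standardize the data. Besserve et al. (2018) proposed expressing genericity through other groups. We use the group of coordinate sign flips, so that a single vector in $\mathbb R^d$ is observed in the presence of $d$ unrestricted nuisance parameters. Our contributions are the following.

- We recover $\beta$, and the entire likelihood curve of JS, with exponentially small failure probability and uniformly over all magnitudes (Theorem 1). This requires a new statistic, since every rotation invariant method fails (Proposition 1).
- We prove a lower bound for each covariance matrix (Theorem 2). It matches Theorem 1 whenever the parameter $\kappa$ defined below is bounded.
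- We determine the detection threshold with no condition on the covariance matrix (Theorem 3).
- We separate confounding from overfitting in finite samples at the optimal rate (Theorem 4).

Several ingredients have precedents. Quadratic estimation in the presence of unequal unknown variances goes back to Rao (1970). Comminges et al. (2021) use characteristic functions to find a Gaussian noise level in the presence of a sparse signal. Belomestny et al. (2019) and Gassiat et al. (2022) use them for deconvolution from many samples with unknown noise, and the latter exploit independence between noise components. Our tail bounds rely on an inequality of Adamczak (2015), and our lower bounds are two-point arguments in the style of Le Cam.

## 2 Model for confounding with random signs

We take the structural equations of JS and allow an additional independent noise term $E$:
$$\mathbf X=M\mathbf Z,\qquad Y=\mathbf a^T\mathbf X+\mathbf c^T\mathbf Z+E .$$
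Here $\mathbf Z$ consists of $\ell\ge d$ centered uncorrelated sources of unit variance, and $\Sigma:=MM^T$ is invertible. Put
$$\Theta:=\Sigma^{-1},\qquad \Omega:=\Theta/\operatorname{tr}\Theta .$$
The population regression vector and the confounding strength are
$$\mathbf a'=\mathbf a+\mathbf b\quad\text{with } \mathbf b:=\Theta M\mathbf c,\qquad \beta=\frac{\|\mathbf b\|^2}{\|\mathbf a\|^2+\|\mathbf b\|^2}.$$
Until Section 6 we regard $\Sigma$ and $\mathbf a'$ as observed, as JS do.

**Definition 1 (random sign model).** Fix $M$, a number $\sigma_c\ge0$ and magnitudes $\alpha\in[0,\infty)^d$, with $\sigma_c$ and $\alpha$ not both zero. Let $a_j=\xi_j\alpha_j$, where the $\xi_j$ are independent uniform signs. Independently, draw $\mathbf c\sim\mathcal N(0,\sigma_c^2I)$.

In this model $\mathbf b\sim\mathcal N(0,\gamma\Omega)$ with $\gamma:=\sigma_c^2\operatorname{tr}\Theta$. We write
$$s^2:=\|\alpha\|^2+\gamma,\qquad \bar\beta:=\gamma/s^2 .$$
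By conditioning on the magnitudes, a bound that is uniform in $\alpha$ extends to every prior invariant under sign flips. This includes the prior of JS and all priors with independent symmetric coordinates, without moment conditions. Rescaling the $X_j$ maps the model to another model of the same kind.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\tau=\operatorname{tr}/d$, and $A^\circ$ for the matrix $A$ with its diagonal set to zero. The letter $C$ denotes positive absolute constants that may change from line to line.

**Definition 2 (parameters of the covariance matrix).** For $p\in(0,\infty)^d$ let $f(p):=\sum_{i\ne j}\Omega_{ij}^2/(p_ip_j)$. Set
$$N:=\inf_{\sum_jp_j=1}f(p),\qquad \omega:=\max_j\Omega_{jj},\qquad \kappa:=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq\Omega\},$$
and define the effective dimension
$$d_*:=\min\{N/\kappa^2,\ 1/\|\Omega\|\}.$$

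One can think of $p$ as the way an adversary distributes $\|\mathbf a\|^2$ over the coordinates, and of $N$ as the information that remains.

**Lemma 1 (size of the parameters).** We have
$$1\le\kappa\le d\|\Omega\|,\qquad \operatorname{tr}\Omega^2\le\kappa\omega,\qquad N\ge\|\Omega^\circ\|_F^6/\|\Omega\|^4 .$$
If the graph of the nonzero entries of $\Omega^\circ$ is bipartite, then $\kappa\le2$.

*Proof.* The first claim follows from $\operatorname{tr}\Omega=1$ and the choice $D=\|\Omega\|I$. For the optimal $D$ we have $\operatorname{tr}\Omega^2\le\operatorname{tr}(\Omega D)\le\kappa\omega$.

For the third claim assume $\Omega^\circ\ne0$. The weights $q_{ij}=(\Omega^\circ_{ij})^2/\|\Omega^\circ\|_F^2$ sum to one and have row sums $q_i\le\|\Omega\|^2/\|\Omega^\circ\|_F^2$. If $\sum_jp_j=1$, Jensen's inequality gives
$$\frac{f(p)}{\|\Omega^\circ\|_F^2}\ge\sum_{i,j}q_{ij}\Big(\frac{p_i+p_j}2\Big)^{-2}\ge\Big(\sum_iq_ip_i\Big)^{-2}\ge\frac{\|\Omega^\circ\|_F^4}{\|\Omega\|^4}.$$
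In the bipartite case, flipping the coordinates on one side turns $\Omega$ into $2\operatorname{diag}\Omega-\Omega$, which is therefore positive semidefinite. ∎

Thus $\kappa$ is at most the condition number of $\Sigma$. For a tree of partial correlations it is at most 2, however ill-conditioned $\Sigma$ is.

We call $\Sigma$ *$K$-regular* if $\|\Omega\|\le K/d$ and $\|\Omega^\circ\|_F^2\ge1/(Kd)$. Lemma 1 then gives $\kappa\le K$ and $d_*\ge d/K^9$. Even for such matrices, the orientation of $\mathbf a'$ relative to the eigenspaces does not determine $\beta$.

**Proposition 1 (failure of spectral methods).** For every $d$ divisible by 4 there is an 8-regular $\Sigma$ with the following property. If an estimator satisfies $\tilde\beta(O\Sigma O^T,O\mathbf a')=\tilde\beta(\Sigma,\mathbf a')$ for all orthogonal $O$, as that of JS does, then $\sup_{\alpha,\sigma_c}\mathbb E|\tilde\beta-\beta|\ge1/2$.

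*Proof.* Let $\Theta$ be block diagonal with $d/4$ blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $d/4$ blocks $\operatorname{diag}(1,3)$. Then $\|\Omega\|=3/(2d)$ and $\|\Omega^\circ\|_F^2=1/(8d)$. There are two eigenspaces, and $\tilde\beta$ depends only on the lengths of the two projections of $\mathbf a'$.

First take $\alpha=0$ and $\sigma_c=1$, so that $\beta=1$. Next take $\sigma_c=0$ and support $\mathbf a$ on one block $\operatorname{diag}(1,3)$, with magnitudes distributed like the two lengths in the first model. Now $\beta=0$, but $\tilde\beta$ has the same distribution as before. The two risks therefore sum to at least one. ∎

## 3 Eliminating the unknown magnitudes

A quadratic form $\mathbf a'^TA\mathbf a'$ with zero diagonal has a mean that does not depend on $\alpha$. Its variance, however, contains the term $\sum A_{ij}^2\alpha_i^2\alpha_j^2$, which two large coefficients can dominate. Sines and cosines avoid this problem and still permit an exact cancellation.

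In the next two lemmas, $y=(\xi_j\alpha_j)_j+z$, where $\alpha$ is arbitrary and $z\sim\mathcal N(0,\Gamma)$ is independent of the signs. We put
$$\varphi_j:=\mathbb E\cos y_j=e^{-\Gamma_{jj}/2}\cos\alpha_j .$$

**Lemma 2 (pair identity).** For $i\ne j$,
$$\mathbb E[\sin y_i\sin y_j]=\varphi_i\varphi_j\sinh\Gamma_{ij},\qquad \mathbb E[\cos y_i\cos y_j]=\varphi_i\varphi_j\cosh\Gamma_{ij}.$$

*Proof.* Multiplying characteristic functions gives $\mathbb E\cos(y_i\mp y_j)=\varphi_i\varphi_je^{\pm\Gamma_{ij}}$. Take half the difference and half the sum. ∎

For symmetric matrices $A=A^\circ$ and $G$, define
$$U_{A,G}(y):=\sum_{i,j}A_{ij}\big[\sin y_i\sin y_j-\tanh(G_{ij})\cos y_i\cos y_j\big].$$
If $G^\circ=\Gamma^\circ$, this statistic has mean zero for every $\alpha$. Its fluctuations are also bounded uniformly in $\alpha$, as we show in the appendix.

**Lemma 3 (fluctuations).** If $\|G\|\le1$, then $U=U_{A,G}(y)$ satisfies, for all $u>0$,
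$$P\big(|U-\mathbb EU|\ge(1+\|\Gamma\|)u\big)\le C\exp\Big(-\frac1C\min\Big\{\frac{u^2}{\|A\|_F^2},\frac u{\|A\|}\Big\}\Big).$$
In particular, $\operatorname{Var}U\le C(1+\|\Gamma\|)^2\|A\|_F^2$.

The magnitudes could still erase the signal by making the relevant $\varphi_j$ vanish. We prevent this by giving each coordinate its own scale, obtained from a convex program.

**Lemma 4 (balanced scales).** Let $D$ be a positive diagonal matrix with trace $k\ge1$. Let $p$ minimize $f$ subject to $p_j\ge D_{jj}$ and $\sum_jp_j\le2k$. Define
$$Q_{ij}:=\frac{\Omega_{ij}}{\sqrt{p_ip_j}},\qquad B:=Q^\circ,\qquad r_i:=\sum_jB_{ij}^2,\qquad F:=\|B\|_F^2=f(p).$$
Then $F\ge N/(4k^2)$, and $r_i\le Fp_i$ for all $i$.

*Proof.* The first claim holds because $f$ is homogeneous of degree $-2$. Since $\partial_jf=-2r_j/p_j$, optimality gives $\sum_jp'_jr_j/p_j\le F$ for every feasible $p'$. The choice $p'=(D_{jj})_j+ke_i$ yields $kr_i/p_i\le F$. ∎

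For $h>0$ we define the rescaled regression vector by $y^h_j:=a'_j/(h\sqrt{p_j})$. For deterministic $h$ it has the form required in Lemmas 2 and 3, with $\Gamma=(\gamma/h^2)Q$. By Lemma 4,
$$\sum_jr_j(y_j^h)^2\le F\|\mathbf a'\|^2/h^2. \tag{1}$$

## 4 Recovering $\beta$ and the likelihood curve

If $N=0$, set $\hat\beta=0$. Otherwise proceed as follows.

1. Apply Lemma 4 to a diagonal matrix $D\succeq\Omega$ with trace $\kappa$.
2. Let $h$ be the integer power of two in $[2\|\mathbf a'\|,4\|\mathbf a'\|)$, and put $y=y^h$.
3. Let $\hat t$ maximize, over $t\in[0,1]$, the function
$$L(t):=\sum_{i,j}\big[tB_{ij}\sin y_i\sin y_j-\log\cosh(tB_{ij})\cos y_i\cos y_j\big].$$
4. Return $\hat\beta:=\min\{1,\ h^2\hat t/\|\mathbf a'\|^2\}$.

The function $L$ takes over the role of the log-likelihood, and $L'(t)=U_{B,tB}(y)$. It is strongly concave for every input. Indeed, $0\preceq Q\preceq I$ implies $\|B\|\le1$ and $|B_{ij}|\le1/2$, so that $\operatorname{sech}^2(tB_{ij})\ge3/4$. Combining (1) with
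$$0\le1-\cos y_i\cos y_j\le(y_i^2+y_j^2)/2 \tag{2}$$
gives
$$-L''(t)=\sum_{i,j}B_{ij}^2\operatorname{sech}^2(tB_{ij})\cos y_i\cos y_j\ \ge\ \frac{3F}4-\sum_jr_jy_j^2\ \ge\ \frac F2. \tag{3}$$

To compare with JS, let $R_\theta:=I+\theta\Theta$. In their model, with $\theta=\sigma_c^2/\sigma_a^2$, the direction $v=\mathbf a'/\|\mathbf a'\|$ has a density $p_\theta$ given by
$$\tfrac1d\log p_\theta(v)=-\tfrac12\big[\tau(\log R_\theta)+\log\langle v,R_\theta^{-1}v\rangle\big].$$
(The signs and the factor $1/d$ follow their Lemma 1. The displayed statement of their Theorem 3 differs in these respects.) If the true parameter is $\theta'$, their theorem replaces the quadratic form by $\tau(R_{\theta'}R_\theta^{-1})/\tau(R_{\theta'})$. The resulting curve is
$$\Lambda(\theta,x):=-\tfrac12\Big[\tau(\log R_\theta)+\log\big((1-x)\,\tau(R_\theta^{-1})+x\operatorname{tr}(\Omega R_\theta^{-1})\big)\Big]$$
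at $x=\theta'\tau(\Theta)/(1+\theta'\tau(\Theta))$. This value of $x$ equals $\bar\beta$ when $\sigma_a^2$ is identified with $\|\alpha\|^2/d$.

**Theorem 1 (concentration under random signs).** For all $\Sigma$, $\alpha$, $\sigma_c$ and $0<\varepsilon\le1/2$,
$$P\big(|\hat\beta-\beta|+|\hat\beta-\bar\beta|>\varepsilon\big)\le Ce^{-\varepsilon^2d_*/C}, \tag{4}$$
$$\mathbb E|\hat\beta-\beta|\le C\Big(\frac\kappa{\sqrt N}+\sqrt{\kappa\omega}\Big). \tag{5}$$
If $\bar\beta<1$, then also
$$P\Big(\sup_{\theta\ge0}|\Lambda(\theta,\hat\beta)-\Lambda(\theta,\bar\beta)|>\varepsilon\Big)\le Ce^{-\varepsilon^2(1-\bar\beta)^2d_*/C}. \tag{6}$$

All theorems are proved in the appendix. For $K$-regular matrices, the failure probabilities decay exponentially in $d\varepsilon^2$.

A rotation invariant prior is sign invariant in every orthonormal basis, so in the model of JS we may choose the basis. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Omega$, with eigenvectors $u_i$. Use the vectors $(u_i\pm u_{d+1-i})/\sqrt2$ for $i\le d/2$, together with the middle eigenvector if $d$ is odd. Then $\Omega$ splits into blocks with off-diagonal entries $(\lambda_i-\lambda_{d+1-i})/2$. Hence $\kappa\le2$ for every spectrum. Dividing the weight of each block equally and applying Hölder's inequality gives
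$$N=2\Big(\sum_{i\le d/2}(\lambda_i-\lambda_{d+1-i})^{2/3}\Big)^3 .$$
It follows that $d_*\ge V^3/(2\lambda_1)$, where $V:=\sum_{i\le d/2}(\lambda_i-\lambda_{d+1-i})\le1$.

JS consider sequences of matrices $\Sigma$ whose eigenvalues are bounded below and have a limit distribution. There $\lambda_1=O(1/d)$, and $V$ stays bounded away from zero unless the limit is a point mass. Apart from this degenerate case, Theorem 1 thus covers their setting with $d_*$ of order $d$, even for diagonal $\Sigma$.

In the random sign model, both $N$ and $\omega$ are needed in (5).

**Theorem 2 (lower bound).** For every $\Sigma$ and every estimator $\tilde\beta$ based on $(\Sigma,\mathbf a')$,
$$\sup_{\alpha,\sigma_c}\mathbb E|\tilde\beta-\beta|\ \ge\ \frac1C\Big(\frac1{\sqrt{N+1}}+\frac{\sqrt\omega}{\kappa^{3/2}}\Big).$$

For bounded $\kappa$, the minimax error at each $\Sigma$ is therefore of order
$$\min\{1,\ N^{-1/2}+\omega^{1/2}\}.$$
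In that case, uniformly consistent estimation is possible if and only if $N\to\infty$ and $\omega\to0$. When $\ell=d$ we have $Y=\mathbf a'^T\mathbf X+E$, so the lower bound also applies to estimators that use any number of samples of $(\mathbf X,Y)$.

## 5 Testing for the absence of confounding

For testing $\sigma_c=0$, the parameter $\kappa$ can be removed. Apply Lemma 4 with $D=\operatorname{diag}\Omega$. Let $\lambda$ be the largest eigenvalue of the resulting $Q$, with unit eigenvector $v$. For a small constant $\eta$, let $h$ be the power of two in $[2\|\mathbf a'\|/\eta,4\|\mathbf a'\|/\eta)$, put $y=y^h$, and define
$$T:=\begin{cases}(2F)^{-1/2}\sum_{i,j}B_{ij}\sin y_i\sin y_j&\text{if }\lambda\le\eta\sqrt F,\\[2pt] \sum_jv_j\sin y_j&\text{otherwise.}\end{cases}$$
We reject if $|T|>\delta^{-1/2}$. If $N=0$ we never reject.

Under the null hypothesis $h$ is deterministic, and $\sin y_j$ is $\xi_j$ times a fixed number in $[-1,1]$. Hence $\mathbb ET^2\le1$, and the level is at most $\delta$ for all $\alpha$.

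**Theorem 3 (detection threshold).** For each $\delta\in(0,1)$ there are $\eta$ and $C_\delta$ such that, for every $\Sigma$, this test has power at least $1-\delta$ whenever $\bar\beta\ge C_\delta/\sqrt N$.

Conversely, for every $\Sigma$, no test based on $(\Sigma,\mathbf a')$ has both level $1/4$ for all $\alpha$ and power $3/4$ against all models with $\bar\beta\ge1/(120\sqrt{N+1})$.

## 6 Separating confounding from overfitting

Now let $\mathbf Z$ and $E$ be centered Gaussian. Suppose that $\mathbf a$ and $\mathbf c$ are drawn once and that we see only $n$ i.i.d. samples of $(\mathbf X,Y)$. Then $Y=\mathbf a'^T\mathbf X+E'$, where $E'\sim\mathcal N(0,\nu^2)$ is independent of $\mathbf X$. The variance $\nu^2$ is $\operatorname{Var}E$ plus the squared length of the component of $\mathbf c$ in $\ker M$. It is independent of $(\mathbf a,\mathbf b)$, and we condition on it throughout.

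JS observed that overfitting imitates confounding. We therefore estimate their combined effect and subtract the part explained by the residual variance. Let $\eta$ be a small constant and let $K$ be as in the theorem below.

1. From the first $n_1=\lfloor(n-d)/2\rfloor$ samples, compute $\hat\Sigma=n_1^{-1}\sum\mathbf X\mathbf X^T$ and set $A:=-\hat\Sigma^\circ$.
2. From the other $n_2$ samples, compute $W=\sum\mathbf X\mathbf X^T$, the least squares vector $\hat{\mathbf a}$ and the unbiased residual variance $\hat\nu^2$. Put $m:=n_2-d-1$ and $\hat\Theta:=mW^{-1}$.
3. Let $h$ be the power of two in $[\|\hat{\mathbf a}\|/\eta,2\|\hat{\mathbf a}\|/\eta)$, and put $y:=\sqrt d\,\hat{\mathbf a}/h$ and $\Psi(t):=U_{A,t\hat\Theta}(y)$. Let $\hat t$ minimize $|\Psi|$ on $[0,2K\eta^2]$.
4. Set
$$\hat\gamma:=\Big(\frac{h^2\hat t}d-\frac{\hat\nu^2}m\Big)\operatorname{tr}\hat\Theta,\qquad \hat s^2:=\|\hat{\mathbf a}\|^2-\frac{\hat\nu^2}m\operatorname{tr}\hat\Theta .$$
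Let $\hat\beta_n$ be $\hat\gamma/\hat s^2$ clipped to $[0,1]$. Set it to zero if $\hat s^2\le0$ or a step is undefined.

**Theorem 4 (finite samples).** Let the eigenvalues of $\Sigma$ lie in $[1/K,K]$, let $\|\Theta^\circ\|_F^2\ge d/K$, and let $n\ge(1+1/K)d$. There are $\eta$ and $C_K$, depending only on $K$, such that for all $\alpha$, $\sigma_c$ and $\nu$,
$$\mathbb E|\hat\beta_n-\beta|\le\frac{C_K}{\sqrt d}\Big(1+\frac{d\,\nu^2}{n\,s^2}\Big).$$

When the noise ratio $d\nu^2/(ns^2)$ is bounded, the rate is $d^{-1/2}$. It cannot be improved, by Theorem 2 with $\omega\ge1/d$ and $\kappa\le K^2$.

For rotation invariant priors, the condition on $\Theta^\circ$ can be replaced by $\|\Theta-\tau(\Theta)I\|_F^2\ge2d/K$. To see this, apply a uniformly random rotation to the predictors. Then
$$\mathbb E\sum_j(\Theta_{jj}-\tau(\Theta))^2=\frac{2}{d+2}\|\Theta-\tau(\Theta)I\|_F^2,$$
so the original condition holds with probability at least $1-4/(d+2)$. For spectra in a fixed interval, we thus obtain a rate in the setting where Rendsburg et al. (2022) prove consistency.

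## 7 Discussion

Under rotation invariance, confounding shows up as an excess of $\mathbf a'$ in the eigenspaces of $\Sigma$ with small eigenvalues. Proposition 1 shows that unequal causal coefficients can produce the same excess. Coefficients with independent signs cannot, however, produce the correlations between coordinates that $\mathbf b$ inherits from $\Sigma^{-1}$. The quantity $N$ measures how visible these correlations are.

We have kept the Gaussian prior of JS on $\mathbf c$, and Lemma 2 uses it. For unbounded $\kappa$ the detection problem is settled, but our estimation bounds differ by powers of $\kappa$ and we do not know the exact rate. We have not optimized constants or evaluated the procedures on data.

## 8 Appendix

### 8.1 Proof of Lemma 3

A random vector $w$ has *convex concentration with constant $\rho$* if
$$P(|\Phi(w)-\mathbb E\Phi(w)|\ge u)\le2e^{-u^2/\rho^2}$$
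for all convex 1-Lipschitz $\Phi$ and all $u>0$. Adamczak (2015, Theorem 2.3 of the arXiv version) shows that a centered vector with this property satisfies, for every matrix $H$,
$$P\big(|w^THw-\mathbb Ew^THw|\ge u\big)\le2\exp\Big(-\frac1C\min\Big\{\frac{u^2}{\rho^4\|H\|_F^2},\frac u{\rho^2\|H\|}\Big\}\Big). \tag{7}$$

For fixed $z$,
$$\sin y_j=\xi_j\sin\alpha_j\cos z_j+\cos\alpha_j\sin z_j,\qquad \cos y_j=\cos\alpha_j\cos z_j-\xi_j\sin\alpha_j\sin z_j .$$
The vectors $\sin y$ and $\cos y$ are thus affine 1-Lipschitz functions of $\xi$. Independent signs have convex concentration with an absolute constant (Talagrand, 1988). Therefore $\Phi(\sin y)$ is sub-Gaussian with an absolute constant around its conditional mean given $z$.

This conditional mean is a 1-Lipschitz function of $z$. By Gaussian concentration, it is sub-Gaussian around its own mean with constant $C\|\Gamma\|^{1/2}$. Hence $\sin y$ has convex concentration with $\rho^2=C(1+\|\Gamma\|)$. The same argument applies to $\cos y$.

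By symmetry $\mathbb E\sin y=0$, so (7) handles the sine part of $U$. For the cosine part, put $H_{ij}=A_{ij}\tanh G_{ij}$ and $w=\cos y-\varphi$. Up to sign and an additive constant, this part equals $w^THw+2\langle H\varphi,w\rangle$.

Let $A_i$ and $G_i$ denote rows. By Cauchy–Schwarz,
$$\sum_j|H_{ij}|\le\|A_i\|\|G_i\|\le\|A_i\| .$$
Since $H$ is symmetric and $|\varphi_j|\le1$, this gives $\|H\|\le\|A\|$ and $\|H\varphi\|\le\|A\|_F$. Also $\|H\|_F\le\|A\|_F$. Apply (7) to the quadratic term and convex concentration to the linear term. This proves the tail bound, and integrating it gives the variance bound. ∎

### 8.2 Proof of Theorem 1

We may assume $N>0$. Let $\mathcal H$ consist of the three powers of two in $[s,8s)$, and define
$$\delta_1:=\frac{\big|\|\mathbf b\|^2-\gamma\big|+2|\langle\mathbf a,\mathbf b\rangle|}{s^2},\qquad \delta_2:=\frac1F\sum_{h\in\mathcal H}\big|U_{B,\gamma B/h^2}(y^h)\big| .$$
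We claim that
$$|\beta-\bar\beta|\le\delta_1,\qquad|\hat\beta-\bar\beta|\le2\delta_1+32\delta_2. \tag{8}$$
The first inequality follows from the identity $\beta-\bar\beta=(1-\beta)(\|\mathbf b\|^2-\gamma)/s^2$.

The second is trivial if $\delta_1>1/2$. Otherwise $\big|\|\mathbf a'\|^2-s^2\big|\le\delta_1s^2\le s^2/2$. The value $h$ selected by the procedure then lies in $\mathcal H$, and $t_*:=\gamma/h^2\in[0,1]$. Optimality of $\hat t$ gives $L'(\hat t)(\hat t-t_*)\ge0$. Together with (3), this yields
$$|\hat t-t_*|\le2|L'(t_*)|/F\le2\delta_2 .$$
Since $h^2<16\|\mathbf a'\|^2$,
$$\Big|\frac{h^2\hat t}{\|\mathbf a'\|^2}-\bar\beta\Big|\le32\delta_2+\Big|\frac\gamma{\|\mathbf a'\|^2}-\frac\gamma{s^2}\Big|\le32\delta_2+2\delta_1 .$$
Truncation at one cannot increase the error, so (8) follows.

For each fixed $h\in\mathcal H$, the matrices $\Gamma=\gamma Q/h^2$ and $G=\gamma B/h^2$ have norm at most one and agree off the diagonal. By Lemma 2, each statistic in $\delta_2$ has mean zero. Lemma 3, with $\|B\|\le1$ and $\|B\|_F^2=F$, gives
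$$P(\delta_2>\varepsilon)\le Ce^{-\varepsilon^2F/C},\qquad\mathbb E\delta_2\le C/\sqrt F .$$
By Lemma 4, $F\ge N/(4\kappa^2)$.

Next write $\|\mathbf b\|^2=\gamma\,g^T\Omega g$ with $g$ standard Gaussian, and apply (7) using $\operatorname{tr}\Omega^2\le\|\Omega\|$. Given $\mathbf a$, the variable $\langle\mathbf a,\mathbf b\rangle$ is centered Gaussian with variance at most $s^4\|\Omega\|$. These two facts give
$$P(\delta_1>\varepsilon)\le Ce^{-\varepsilon^2/(C\|\Omega\|)} .$$
Moreover, by Lemma 1 and independence of the signs,
$$\operatorname{Var}\|\mathbf b\|^2=2\gamma^2\operatorname{tr}\Omega^2\le2s^4\kappa\omega,\qquad\mathbb E\langle\mathbf a,\mathbf b\rangle^2=\gamma\sum_j\alpha_j^2\Omega_{jj}\le s^4\omega .$$
Thus $\mathbb E\delta_1\le C\sqrt{\kappa\omega}$. In view of (8), this proves (4) and (5).

Finally, the eigenvalues of $\Omega$ and $R_\theta^{-1}$ are oppositely ordered. Chebyshev's sum inequality gives $0<\operatorname{tr}(\Omega R_\theta^{-1})\le\tau(R_\theta^{-1})$, and hence
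$$|\partial_x\Lambda(\theta,x)|\le\frac1{2(1-x)}\quad\text{for all }\theta .$$
If $|\hat\beta-\bar\beta|\le\varepsilon(1-\bar\beta)$, then $1-x\ge(1-\bar\beta)/2$ for all $x$ between $\hat\beta$ and $\bar\beta$. The supremum in (6) is then at most $\varepsilon$, so (6) follows from (4). ∎

### 8.3 Proof of Theorem 2

A centered Gaussian prior on $\mathbf a$ with diagonal covariance is a mixture of random sign models, so it suffices to bound the risk under such priors. By convexity of the loss we may take $\tilde\beta$ to be non-randomized. Since $\mathbb E\|\mathbf b\|^4\le3\gamma^2$, the Paley–Zygmund inequality gives
$$P(\|\mathbf b\|^2\ge\gamma/2)\ge1/12. \tag{9}$$

*The term with $N$.* Choose $p$ with $\sum_jp_j=1$ and $f(p)\le N+1$. Set $\gamma=1/(24\sqrt{N+1})$ and $\Delta=\operatorname{diag}(p_j+\Omega_{jj})$. Consider the models
$$P_0:\ \mathbf a\sim\mathcal N(0,\Delta),\ \mathbf b=0,\qquad P_1:\ \mathbf a\sim\mathcal N(0,\Delta-\gamma\operatorname{diag}\Omega),\ \mathbf b\sim\mathcal N(0,\gamma\Omega).$$
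The covariance of $\mathbf a'$ is $\Delta$ under $P_0$ and $\Delta+\gamma\Omega^\circ$ under $P_1$. The eigenvalues $\mu_i$ of $\gamma\Delta^{-1/2}\Omega^\circ\Delta^{-1/2}$ satisfy $\sum_i\mu_i^2\le\gamma^2f(p)\le24^{-2}$. The Kullback–Leibler divergence of the second law of $\mathbf a'$ from the first is
$$\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\tfrac12\sum_i\mu_i^2 .$$
By Pinsker's inequality, their total variation distance is at most $1/48$.

Under $P_0$ we have $\beta=0$. Under $P_1$, Markov's inequality gives $\|\mathbf a\|^2\le4$ with probability at least $1/2$, so (9) implies $P_1(\beta\ge\gamma/9)\ge1/24$.

If $P_0(\tilde\beta\ge\gamma/18)\ge1/96$, the risk under $P_0$ is at least $\gamma/(18\cdot96)$. Otherwise $P_1(\tilde\beta\ge\gamma/18)\le3/96$. Then $P_1(\beta-\tilde\beta\ge\gamma/18)\ge1/96$, and the same risk bound holds under $P_1$.

*The term with $\omega$.* Choose $j$ with $\Omega_{jj}=\omega$ and a diagonal $D\succeq\Omega$ with trace $\kappa$. Now let $\Delta=D+\kappa e_je_j^T$, $\mathbf a\sim\mathcal N(0,\Delta)$ and $\mathbf b\sim\mathcal N(0,\Omega)$. The vector $w=\Omega e_j/\sqrt\omega$ satisfies
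$$w^T\Delta^{-1}w\le w^T\Omega^{-1}w=1,\qquad\|w\|\le1,\qquad w^T\Delta w\ge\kappa\omega .$$
Consider the event
$$\mathcal E=\big\{\langle\mathbf a,w\rangle\ge\sqrt{\kappa\omega},\ \|\mathbf a\|^2\le40\kappa\big\}\cap\big\{\langle\mathbf b,w\rangle\ge0,\ \tfrac12\le\|\mathbf b\|^2\le24\big\}.$$
The first part has probability at least $0.15-1/20=1/10$. By symmetry, (9) and Markov's inequality, the second has probability at least $\frac12(\frac1{12}-\frac1{24})$. Hence $P(\mathcal E)\ge1/480$.

Put $\eta=1/2000$ and $(\mathbf a_\pm,\mathbf b_\pm)=(\mathbf a\pm\eta w,\mathbf b\mp\eta w)$, and let $\beta_\pm$ be the corresponding confounding strengths. Both pairs have sum $\mathbf a'$. The law of each has Kullback–Leibler divergence at most $\eta^2$ from that of $(\mathbf a,\mathbf b)$, and hence total variation distance at most $\eta$.

On $\mathcal E$ we have $\|\mathbf b_+\|\le\|\mathbf b_-\|$ and $\|\mathbf b_-\|^2\ge1/2$. Therefore
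$$\beta_--\beta_+\ge\frac{4\eta\langle\mathbf a,w\rangle\|\mathbf b_-\|^2}{(\|\mathbf a_-\|^2+\|\mathbf b_-\|^2)(\|\mathbf a_+\|^2+\|\mathbf b_-\|^2)}\ge\frac{\sqrt\omega}{C\kappa^{3/2}}=:2u .$$
On $\mathcal E$, the estimate $\tilde\beta(\mathbf a')$ thus misses at least one of $\beta_\pm$ by $u$ or more. Each of these two events has probability at most $P(|\tilde\beta-\beta|\ge u)+\eta$. Hence
$$P(|\tilde\beta-\beta|\ge u)\ge\tfrac1{960}-\eta\ge\tfrac1{2000}.$$
The larger of the two risk bounds is at least half their sum. ∎

### 8.4 Proof of Theorem 3

For the converse, use $P_0$ and $P_1$ from Section 8.3. Under $P_1$, with probability at least $1/2$ the magnitudes satisfy $\bar\beta\ge\gamma/5=1/(120\sqrt{N+1})$. A test with the stated level and power would reject with probability at least $3/8$ under $P_1$ and at most $1/4$ under $P_0$. This contradicts the total variation bound $1/48$.

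For the power, we choose a large $\rho\ge1$, then $\eta\le1/\rho$, then $C_\delta$, all depending only on $\delta$. Assume $\bar\beta\ge C_\delta/\sqrt N$. Since $\bar\beta\le1$, Lemma 4 gives $F\ge N/4\ge C_\delta^2/4$. We also have $Q_{jj}\le1$ and $|B_{ij}|\le1$.

The inequality of Carbery and Wright (2001) gives $P(|q|\le u\sqrt{\mathbb Eq^2})\le C\sqrt u$ for each nonzero polynomial $q$ of degree at most two in a standard Gaussian vector. We apply it, given $\mathbf a$, to $q=\|\mathbf a'\|^2$, which has conditional mean $s^2$. Together with Markov's inequality, it lets us fix $\rho$ such that
$$P(s/\rho\le\|\mathbf a'\|\le\rho s)\ge1-\delta/2 .$$
On this event the selected $h$ is one of at most $J=2+2\log_2\rho$ powers of two in $[2s/(\rho\eta),4\rho s/\eta)$. It therefore suffices to show, for each fixed such $h$ and with $T$ computed from $y=y^h$, that
$$P\big(|T|\le\delta^{-1/2},\ \|\mathbf a'\|\le\eta h/2\big)\le\frac\delta{2J}. \tag{10}$$
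Put $t=\gamma/h^2$. Then
$$h\ge2s,\qquad t\le\tfrac14,\qquad t\sqrt F\ge\frac{C_\delta\eta^2}{32\rho^2}. \tag{11}$$

*Case $\lambda\le\eta\sqrt F$.* We have $tB_{ij}^2\le B_{ij}\sinh(tB_{ij})\le2tB_{ij}^2$ and
$$0\le1-\varphi_i\varphi_j\le(1-\varphi_i)+(1-\varphi_j)\le\mathbb E(y_i^2+y_j^2)/2 .$$
By Lemma 2, (1) and (11),
$$\sqrt{2F}\,\mathbb ET\ge tF-2t\sum_jr_j\mathbb Ey_j^2\ge tF/2 .$$
Lemma 3 with $G=0$ gives $\operatorname{Var}T\le C(1+t\lambda)^2$. Once $t\sqrt F\ge6\delta^{-1/2}$, Chebyshev's inequality bounds the probability in (10) by $C(\eta^2+1/(t^2F))$. We fix $\eta$ so that the first term is at most $\delta/(4J)$. By (11), taking $C_\delta$ large then proves (10).

*Case $\lambda>\eta\sqrt F$.* For large $C_\delta$ we have $\lambda\ge2$. The equation $(\lambda-Q_{jj})v_j=(Bv)_j$ gives $v_j^2\le4r_j/\lambda^2\le4r_j/(\eta^2F)$. By (1), the condition $\|\mathbf a'\|\le\eta h/2$ therefore implies $\sum_jv_j^2y_j^2\le1$.

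Write $y=y_0+\sqrt{t\lambda}\,g\,v$, where $g\sim\mathcal N(0,1)$ is independent of $y_0$. Given $y_0$, the vector $\mathbf a'$ is affine in $g$, so the values of $g$ with $\|\mathbf a'\|\le\eta h/2$ form an interval. On this interval,
$$\frac{dT}{dg}=\sqrt{t\lambda}\sum_jv_j^2\cos y_j\ge\frac{\sqrt{t\lambda}}2 .$$
The event in (10) thus confines $g$ to a set of length at most $4/\sqrt{\delta t\lambda}$. Since $t\lambda>\eta t\sqrt F$, (11) again proves (10) for large $C_\delta$. ∎

### 8.5 Proof of Theorem 4

Here $\lesssim$ hides constants that depend only on $K$. We may assume that $d$ exceeds such a constant, so that $n_1$ and $m$ are both of order $n$. Define
$$\Xi:=\hat\Theta-\Theta,\qquad\sigma^2:=\sigma_c^2+\nu^2/m,\qquad S^2:=\|\alpha\|^2+\sigma^2\operatorname{tr}\Theta .$$
Then $\sigma^2\le KS^2/d$ and $S^2/s^2\lesssim1+d\nu^2/(ns^2)$.

We use two standard facts. First, the singular values of a $k\times d$ standard Gaussian matrix lie in $[\sqrt k-\sqrt d-u,\sqrt k+\sqrt d+u]$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). So for a suitable $K'=K'(K)$, the event
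$$\mathcal G=\{\|\hat\Sigma\|\le K',\ \|\hat\Theta\|\le K'\}$$
fails with probability $\lesssim1/d$. Note that $\|A\|\le\|\hat\Sigma\|$.

Second, the moments of the inverse Wishart distribution (von Rosen, 1988) give $\mathbb E\Xi=0$ and, for fixed symmetric $H$,
$$\mathbb E(\operatorname{tr}H\Xi)^2=\frac{2(\operatorname{tr}H\Theta)^2+2m\operatorname{tr}(H\Theta H\Theta)}{(m+1)(m-2)}\lesssim\frac{\|H\|_F^2}d. \tag{12}$$
In particular, $\mathbb E\Xi_{ij}^2\lesssim1/d$ and $\mathbb E(\operatorname{tr}\Xi)^2\lesssim1$.

*Step 1: a good event.* Given the samples of $\mathbf X$, the vector $\hat{\mathbf a}-\mathbf a$ is independent of the signs and has law $\mathcal N(0,\sigma_c^2\Theta+\nu^2\hat\Theta/m)$. Hence $\|\hat{\mathbf a}\|^2$ has conditional mean $S^2+\nu^2\operatorname{tr}\Xi/m$. On $\mathcal G$, its conditional variance is $\lesssim d\sigma^4+\sigma^2\|\alpha\|^2$. It follows that
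$$\mathbb E\big[(\|\hat{\mathbf a}\|^2-S^2)^2\,1_{\mathcal G}\big]\lesssim S^4/d. \tag{13}$$

By the Schur complement formula,
$$\Sigma_{jj}\Theta_{jj}-1=\Sigma_{jj}\,\Theta_{j,-j}(\Theta_{-j,-j})^{-1}\Theta_{-j,j}\ge K^{-2}\sum_{i\ne j}\Theta_{ij}^2 .$$
Therefore $\operatorname{tr}(A\Theta)=-\operatorname{tr}(\hat\Sigma\Theta^\circ)$ has mean $\sum_j(\Sigma_{jj}\Theta_{jj}-1)\ge d/K^3$. Its variance is $2\operatorname{tr}[(\Sigma\Theta^\circ)^2]/n_1\lesssim1$. Since $A$ and $\Xi$ are independent, (12) also gives $\mathbb E[(\operatorname{tr}A\Xi)^21_{\mathcal G}]\lesssim1$. By Chebyshev's inequality, the event
$$\mathcal G':=\mathcal G\cap\{\operatorname{tr}(A\hat\Theta)\ge d/(2K^3)\}\cap\{S^2/2\le\|\hat{\mathbf a}\|^2\le2S^2\}$$
fails with probability $\lesssim1/d$.

On $\mathcal G'$, the selected $h$ is one of the two powers of two in $[S/(\sqrt2\eta),2\sqrt2S/\eta)$. For either of them, $t_*:=d\sigma^2/h^2\le2K\eta^2$.

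*Step 2: monotonicity.* On $\mathcal G$ we have $\sum_j|A_{ij}\hat\Theta_{ij}|\le K'^2$ for every $i$. Using (2), $1-\operatorname{sech}^2u\le u^2$ and $\|y\|^2\le\eta^2d$, we obtain
$$-\Psi'(t)=\sum_{i,j}A_{ij}\hat\Theta_{ij}\operatorname{sech}^2(t\hat\Theta_{ij})\cos y_i\cos y_j\ge\operatorname{tr}(A\hat\Theta)-K'^2d\,(t^2K'^2+\eta^2).$$
Choose $\eta=\eta(K)$ so small that on $\mathcal G'$ the right side is at least $d/(4K^3)$ for all $t\in[0,2K\eta^2]$. Also require $2K\eta^2\max\{K,K'\}\le1$. Since $|\Psi(\hat t)|\le|\Psi(t_*)|$, on $\mathcal G'$ we get
$$|\hat t-t_*|\le8K^3|\Psi(t_*)|/d. \tag{14}$$

*Step 3: the value at $t_*$.* Fix one of the two values of $h$, and write $t_*=t_1+t_2$ with $t_1=d\sigma_c^2/h^2$. Given the samples of $\mathbf X$, the Gaussian part of $y$ has covariance
$$\Gamma=t_*\Theta+t_2\Xi=t_*\hat\Theta-t_1\Xi .$$
On $\mathcal G$, both $\Gamma$ and $t_*\hat\Theta$ have norm at most one. By Lemma 3, the conditional variance of $\Psi(t_*)$ is then $\lesssim\|A\|_F^2\lesssim d$. By Lemma 2, its conditional mean is
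$$\mu=-\sum_{i,j}A_{ij}\,\varphi_i^0\varphi_j^0\,e^{-t_2(\Xi_{ii}+\Xi_{jj})/2}\,\frac{\sinh(t_1\Xi_{ij})}{\cosh(t_*\Theta_{ij}+t_*\Xi_{ij})},$$
where $\varphi_j^0=e^{-t_*\Theta_{jj}/2}\cos(\sqrt d\,\alpha_j/h)$ is deterministic.

Put $H_{ij}=t_1A_{ij}\varphi_i^0\varphi_j^0/\cosh(t_*\Theta_{ij})$. The entries of $\Xi$ are bounded on $\mathcal G$, so Taylor expansion gives
$$|\mu+\operatorname{tr}(H\Xi)|\lesssim\sum_{i,j}|A_{ij}|\,|\Xi_{ij}|\,\big(|\Xi_{ij}|+|\Xi_{ii}|+|\Xi_{jj}|\big).$$
The matrices $A$ and $H$ are independent of $\Xi$. When $\|\hat\Sigma\|\le K'$, they satisfy $\|H\|_F^2\lesssim d$ and $\sum_{i,j}|A_{ij}|\le d\|A\|_F\lesssim d^{3/2}$. Conditioning on $\hat\Sigma$ and applying (12) and Cauchy–Schwarz, we find
$$\mathbb E[|\mu|1_{\mathcal G}]\lesssim1+d^{3/2}/d\lesssim\sqrt d .$$
Thus $\mathbb E[|\Psi(t_*)|1_{\mathcal G}]\lesssim\sqrt d$. Summing over the two values of $h$ and using (14) gives
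$$\mathbb E\big[|\hat t-t_*|\,1_{\mathcal G'}\big]\lesssim d^{-1/2}. \tag{15}$$

*Step 4: conclusion.* On $\mathcal G'$, the definitions of $\hat\gamma$ and $\hat s^2$ give
$$|\hat\gamma-\gamma|+|\hat s^2-s^2|\lesssim S^2|\hat t-t_*|+\big|\|\hat{\mathbf a}\|^2-S^2\big|+\frac dm|\hat\nu^2-\nu^2|+\sigma^2|\operatorname{tr}\Xi| .$$
The variable $(m+1)\hat\nu^2$ is distributed as $\nu^2\chi^2_{m+1}$, and $d\nu^2/m\lesssim S^2$. Together with (12), (13) and (15), this shows that each term on the right has expectation $\lesssim S^2/\sqrt d$ on $\mathcal G'$.

We always have
$$|\hat\beta_n-\bar\beta|\le2\big(|\hat\gamma-\gamma|+|\hat s^2-s^2|\big)/s^2 .$$
If $\hat s^2\ge s^2/2$, this follows from $\hat\gamma/\hat s^2-\bar\beta=(\hat\gamma-\gamma+\bar\beta(s^2-\hat s^2))/\hat s^2$. Otherwise the right side exceeds one. Hence
$$\mathbb E|\hat\beta_n-\bar\beta|\lesssim \frac{S^2}{s^2\sqrt d}+\frac1d .$$
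Finally, Section 8.2 gives $\mathbb E|\beta-\bar\beta|\le C\sqrt{\kappa\omega}\lesssim d^{-1/2}$. ∎
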